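# Differentially Private Neural Networks Need Spare Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bassily, Mohri and Suresh gave a differentially private (DP) algorithm that learns norm-bounded networks of width $N$ with a dimension-independent margin guarantee and returns a network of the same width. Its sample complexity carries a factor $N$ that is absent without privacy. We prove that, for ReLU networks with one hidden layer, this factor is unavoidable at output width $N$, and we determine how it decays when the learner may use $s$ spare neurons. Let $G$ be the inverse normalized margin. For $G\ge N^5$ and $s\le N/\log^2N$, the pure DP sample complexity at small constant error is $\Theta\big(\frac{N}{s+1}\cdot\frac{G^2}{\varepsilon}\big)$. Under approximate DP, $\Omega\big(\sqrt{N/(s+1)}\cdot\frac{G^2}{\varepsilon}\big)$ examples are still necessary. Both lower bounds hold for separable data and allow output networks with arbitrarily large weights. Thus, under privacy, the best network to release can be wider than the network that labeled the data.

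## 1 Introduction

Margin bounds explain why wide neural networks need not overfit. Consider one-hidden-layer networks of width $N$ whose weight matrices have Frobenius norm at most $\Lambda$, with inputs of norm at most $r$. If such a network separates the data with margin $\rho$, then $O(G^2)$ examples suffice to reach small constant error, where

$$G=\Lambda^2r/\rho .$$

Neither the input dimension nor the width appears, and the learner can return a network of width $N$ [NTS15, GRS18].

Bassily, Mohri and Suresh [BMS22a] studied such guarantees under differential privacy [DMNS06]. For one hidden layer, their Theorem 5.1 gives an $\varepsilon$-DP algorithm that returns a network of width $N$. From $m$ examples, its error exceeds the best empirical margin loss by

$$\widetilde O\left(\sqrt{\frac{NG^2}{m}}+\frac{NG^2}{\varepsilon m}\right).\tag{1}$$

The theorem is stated for a sigmoid. Its proof uses only that the activation is Lipschitz and vanishes at zero, so it also covers the ReLU. The same authors asked whether the dependence on the network size can be removed [BMS22b].

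Their algorithm avoids the input dimension by allowing the output to have a larger *norm* than the target. We show that no increase in norm removes the factor $N$. For that, the output must have a larger *width*.

**Main contributions.** In Section 3, we prove lower bounds for every private learner that returns a ReLU network with $N+s$ neurons. In Section 4, we give a pure DP algorithm that matches the pure DP lower bound. The table shows the resulting sample complexities at small constant error, for $G\ge N^5$.

| Output width | Non-private | Pure DP | Approximate DP |
|---|---|---|---|
| $N$ | $O(G^2)$ | $\Theta(NG^2/\varepsilon)$ | $\Omega(\sqrt N\,G^2/\varepsilon)$ |
| $N+s$, $\ s\le N/\log^2N$ | $O(G^2)$ | $\Theta\big(\frac{N}{s+1}G^2/\varepsilon\big)$ | $\Omega\big(\sqrt{\frac{N}{s+1}}\,G^2/\varepsilon\big)$ |
| $2N$ | $O(G^2)$ | $O(G^2\log^2N/\varepsilon)$ | $O(G^2\log^2N/\varepsilon)$ |

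Three consequences follow: (i) for the ReLU, the privacy term of (1) is optimal up to logarithmic factors among learners that preserve the width; (ii) adding a vanishing fraction of neurons reduces the sample complexity by a factor polynomial in $N$, under both pure and approximate DP; (iii) a width-preserving improvement of that term for the sigmoid must use more than the Lipschitz property. We show that a bound on the second derivative is enough when the margin is small.

### 1.1 Related work

**Prior work on DP margin bounds.** Nguyen, Ullman and Zakynthinou [NUZ20] proved that pure DP learning of large-margin halfspaces needs $\Omega(G^2/\varepsilon)$ examples; see [WZW25] for recent upper bounds. A linear function is a ReLU network of width two, so their bound applies here. To our knowledge, it was the best dimension-independent lower bound for this problem. The larger lower bounds of [BST14, GKMN21] grow with the dimension, and they constrain the norm or the robustness of the output. Like [GKMN21], we place many independent hard instances in orthogonal directions.

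**Prior work on proper private learning.** Beimel et al. [BBKN14] separated proper from improper pure DP learning using point functions. That separation disappears under approximate DP [BNS13]. Ours persists, and it interpolates between the two regimes through the size of the output.

**Prior work on the role of width.** Larger pretrained models have been observed to do better under private training [LTLH22]. Analyses of private two-layer networks such as [XC26] concern a specific algorithm, DP-SGD. Without privacy, Vardi, Shamir and Srebro [VSS22] showed that a kink in the activation forces a dependence on width under *spectral* norm bounds. We also exploit the coherent effect of many small perturbations near a kink, but under Frobenius bounds, where no such dependence exists non-privately.

**Prior work on the techniques.** Recovering neurons from their kinks is the basis of model extraction [RK20, CJM20]. We need a version that uses only signs, tolerates a constant error rate, and accounts for all but $O(s+1)$ neurons. The last step of our lower bounds uses the information bound for pure DP [MMP+10] and the fingerprinting method [BUV14, DSS+15, CWZ21]. Our algorithm combines the exponential mechanism [MT07], Gaussian weight perturbation as in PAC-Bayes analysis [NBS18], and multilevel Monte Carlo [Gil08].

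## 2 Preliminaries

Let $\mathbb B^d(r)$ be the Euclidean ball of radius $r$ and let $\sigma(a)=\max(a,0)$. For a distribution $\mathcal D$ on $\mathbb B^d(r)\times\{\pm1\}$, the error and the margin loss of $h$ are

$$R_{\mathcal D}(h)=\mathbb P[yh(x)\le0],\qquad R^\rho_{\mathcal D}(h)=\mathbb P[yh(x)\le\rho].$$

We write $\widehat R_S$ for the empirical error on a sample $S$. The target class is

$$\mathcal H_{N,\Lambda}=\Big\{x\mapsto\sum_{j=1}^Na_j\sigma(\langle w_j,x\rangle)\ :\ \sum_ja_j^2\le\Lambda^2,\ \sum_j\|w_j\|_2^2\le\Lambda^2\Big\}.$$

By homogeneity of $\sigma$, the single constraint $\sum_j|a_j|\|w_j\|_2\le\Lambda^2$ defines the same set of functions. We call $\mathcal D$ *separable* if $R^\rho_{\mathcal D}(h)=0$ for some $h\in\mathcal H_{N,\Lambda}$.

The output class $\mathcal F_M$ consists of all functions

$$x\mapsto\ell(x)+\sum_{l=1}^Ma_l\,\sigma(\langle w_l,x\rangle+b_l),$$

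where $\ell$ is affine and all parameters are unrestricted.

**Definition 2.1 (Differential privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in O]\le e^\varepsilon\,\mathbb P[\mathcal A(S')\in O]+\delta$ for every measurable $O$ and all samples $S,S'$ of size $m$ that differ in one example. It is $\varepsilon$-DP, or *pure* DP, if $\delta=0$.

## 3 Lower Bounds for Private Learning of Neural Networks

The following is our main result. It is proved in Appendix B.

**Theorem 3.1.** *There are absolute constants $c,N_0>0$ such that the following holds. Let $N\ge N_0$, $0\le s\le N/\log^2N$, $G\ge N^5$, $d\ge G^2$ and $\varepsilon\in(0,1]$. Let $\mathcal A$ map samples of size $m$ to $\mathcal F_{N+s}$.*

*(a) If $\mathcal A$ is $\varepsilon$-DP, then some separable $\mathcal D$ satisfies*

$$\mathbb E_{S\sim\mathcal D^m}\,R_{\mathcal D}(\mathcal A(S))\ \ge\ c\min\left\{1,\ \frac N{s+1}\cdot\frac{G^2}{\varepsilon m}\right\}.$$

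*(b) If $\mathcal A$ is $(\varepsilon,\delta)$-DP with $\delta\le\varepsilon/\sqrt N$, then some separable $\mathcal D$ satisfies*

$$\mathbb E_{S\sim\mathcal D^m}\,R_{\mathcal D}(\mathcal A(S))\ \ge\ c\min\left\{1,\ \sqrt{\frac N{s+1}}\cdot\frac{G^2}{\varepsilon m}\right\}.$$

We have not optimized the exponent $5$ or the constants, which are far from practical. Some polynomial relation between $G$ and $N$ is necessary. When $N\gg G^2$, sampling $O(G^2)$ neurons approximates the target on most inputs, and Theorem 4.1 at that smaller width gives constant error from $O(G^4/\varepsilon)$ examples.

**Overview of the technique.** Independent noise of size $\nu$ in $N$ pre-activations usually changes the output by about $\nu\sqrt N$. At an input where many neurons sit at their kinks, it creates a bias of order $\nu N$. The learner must either know each neuron very precisely or spend neurons on cancelling this bias.

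To make this a statement about arbitrary output networks, we use data at three scales. The two larger scales force the output to devote one neuron, of controlled weight, to all but $O(s+1)$ target neurons. The smallest scale tests the locations of the kinks with a signal too weak to be seen through $O(s+1)$ linear forms. Only the devoted neurons can respond to it, so their kinks must reveal the hidden locations.

**The construction.** Set

$$n=N-2,\qquad p=10^{-6},\qquad q=\frac{s+1}{p^2},\qquad\tau=\frac{p^3}{\sqrt q},$$

$$\gamma=\frac{\tau pn}{16},\qquad\mu=100\gamma,\qquad D=n^{2.2}\gamma^2,\qquad k=\left\lfloor\Big(\frac{\tau pG}{256}\Big)^2\right\rfloor.$$

For $\theta\in\mathbb R^n$, let

$$f_\theta(t,u)=\sum_{j=1}^n\sigma(u_j+\theta_j)-t .$$

Define a distribution $\mathcal P_\theta$ on triples $(t,u,y)$ as follows, with all random choices independent.

1. Give each $j\in[n]$ a *type*: fine with probability $p$, medium with probability $p$, and coarse otherwise. Let $A$ be the set of fine coordinates.
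2. Draw uniform $z\in\{0,1\}$ and $y\in\{\pm1\}$, and draw $g\sim\mathcal N(0,I_n)$.
3. For fine $j$, set $u_j=g_j+z\tau\theta_j$. Draw $u_j$ uniformly from $[-\mu,\mu]$ for medium $j$, and from $[-D,D]$ for coarse $j$.
4. Set $t=T_z-y\gamma$, where

$$T_z=\sum_{j\notin A}\sigma(u_j)+|A|\,M_z,\qquad M_z=\sqrt{\frac{1+(1+z\tau)^2}{2\pi}}.$$

For Gaussian $\theta$, this choice of $T_z$ makes $f_\theta(t,u)$ close to $y\gamma$.

We use $k$ copies of this problem, called *contexts*. Context $i\in[k]$ is embedded in $\mathbb R^{1+n+k}\subseteq\mathbb R^d$ by

$$x(i,t,u)=\frac r2\left(\frac t{2nD},\ \frac u{D\sqrt n},\ e_i\right).$$

For a network $h$, write $h_i(t,u)=h(x(i,t,u))$ and $\mathrm{err}_i(h,\theta)=\mathbb P_{\mathcal P_\theta}[y\,h_i(t,u)\le0]$. The core of the proof is that an accurate network with few spare neurons discloses $\theta$.

**Lemma 3.2 (Decoding).** *Assume the parameters satisfy the conditions of Theorem 3.1. To each $h\in\mathcal F_{N+s}$ one can assign vectors $\beta_1(h),\dots,\beta_k(h)\in[-1,1]^n$ and a positive semidefinite matrix $Q(h)$ of trace at most $6q$ with the following property. For all $i\in[k]$ and $\theta\in\mathbb R^n$, if*

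$$\mathrm{err}_i(h,\theta)\le\frac p{100},\qquad\tau^2\,\theta^\top Q(h)\,\theta\le p^2,\qquad\|\theta\|_2^2\le2n,\tag{2}$$

*then $\langle\beta_i(h),\theta\rangle\ge pn/20$.*

The matrix $Q(h)$ records the directions seen by the spare neurons. It is the same in every context, so it cannot be adapted to most of the $k$ hidden vectors at once. The learner must therefore achieve constant correlation with $nk=\Theta(NG^2/(s+1))$ independent Gaussian parameters.

## 4 Private Algorithms with Spare Neurons

Algorithm 1 runs the exponential mechanism with a data-independent prior. The prior has a base network of low-precision neurons, followed by geometrically shrinking groups of increasingly precise neurons. Each group estimates and removes part of the bias left by the preceding ones.

---

**Algorithm 1.** Private learner with $s$ spare neurons

**Input:** sample $S$ of size $m$; parameters $N,s,\Lambda,r,\rho,\varepsilon,\zeta$.

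1. Let $J\ge0$ be the largest integer with $3(2^J-1)\le s$. Set $s_\ell=2^{J-\ell}$ for $0\le\ell\le J$, and $N'=N+s_0-1$.
2. Let $B=CG^2\log(2/\zeta)$ for a large absolute constant $C$. Set $\nu_0^2=s_0/B$, and $\nu_\ell^2=s_\ell/(JB)$ for $1\le\ell\le J$.
3. Let $\Pi$ be the law of the network

$$\Lambda^2\left[\sum_{j=1}^{N'}a_j\sigma(\langle w_j,x\rangle)+\sum_{\ell=1}^J\frac2{s_\ell}\sum_{i=1}^{s_\ell}\chi_{\ell i}\Big(\sigma(\langle w_{\ell i},x\rangle)-\sigma(\langle w'_{\ell i},x\rangle)\Big)\right].\tag{3}$$

   Here $a$ is uniform on $\{a\in(\mathbb Z/N')^{N'}:\|a\|_1\le2\}$, where $\mathbb Z/N'$ denotes the integer multiples of $1/N'$. Each $\chi_{\ell i}$ is uniform on $\{-1,0,1\}$. The vectors $w_j,w_{\ell i},w'_{\ell i}$ are centered Gaussians with covariances $\nu_0^2I,\ \nu_\ell^2I,\ \nu_{\ell-1}^2I$. All are independent.
4. Return $h^{\rm priv}$ drawn with density proportional to $\exp(-\varepsilon m\widehat R_S(h)/2)$ with respect to $\Pi$.

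---

**Theorem 4.1.** *Let $0\le s\le N$, $\varepsilon\in(0,1]$ and $\zeta\in(0,1/2]$. Algorithm 1 is $\varepsilon$-DP and returns a ReLU network with at most $N+s$ neurons. For every distribution $\mathcal D$ on $\mathbb B^d(r)\times\{\pm1\}$,*

$$\mathbb E\,R_{\mathcal D}(h^{\rm priv})\le e^\varepsilon\left(\inf_{h\in\mathcal H_{N,\Lambda}}R^\rho_{\mathcal D}(h)+\zeta+\frac{2K}{\varepsilon m}\right),\tag{4}$$

*where $K=O\Big(\big(\frac N{s+1}+\log^2(s+2)\big)\,G^2\log\frac1\zeta+N\Big)$.*

The proof is in Appendix C. Like the network learner of [BMS22a], the algorithm is not computationally efficient. Running it with $\zeta=1/m$ and privacy parameter $\min\{\varepsilon,\sqrt{K/m}\}$ gives expected excess error $O(\sqrt{K/m}+K/(\varepsilon m))$. Up to logarithmic factors, this is (1) with $N$ replaced by $N/(s+1)$.

Taking $\zeta=\alpha/6$ and combining with Theorem 3.1(a) gives the trade-off.

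**Corollary 4.2.** *Assume the conditions of Theorem 3.1 and let $0<\alpha<\min\{c,1/2\}$. The least sample size at which an $\varepsilon$-DP learner with outputs in $\mathcal F_{N+s}$ has expected error at most $\alpha$ on all separable distributions is*

$$\Omega\left(\frac{N}{s+1}\cdot\frac{G^2}{\varepsilon\alpha}\right)\qquad\text{and}\qquad O\left(\frac{N}{s+1}\cdot\frac{G^2\log(1/\alpha)}{\varepsilon\alpha}\right).$$

**Smooth activations.** For a smooth activation, the bias is quadratic in the noise, and no spare neurons are needed at small margins. The next statement covers the sigmoid $\tanh(\eta a/4)$ of [BMS22a].

**Proposition 4.3.** *Replace $\sigma$ by an activation $\psi$ with $\psi(0)=0$, $|\psi'|\le\eta$ and $|\psi''|\le\eta^2$, and let $G=\eta\Lambda^2r/\rho$. Some $\varepsilon$-DP algorithm returns a network of width $N$ and satisfies (4) with*

$$K=O\left(G^2\Big(\log\frac1\zeta+\frac{\rho\sqrt N}\Lambda\Big)+N\log(1+4G)\right).$$

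When $\rho\le\Lambda/\sqrt N$ and $G\ge N$, this is $O(G^2\log(1/\zeta))$. So for width-preserving learners, the coefficient of $1/\rho^2$ is proportional to $N$ for the ReLU and bounded independently of $N$ for the sigmoid.

## 5 Conclusion

For one-hidden-layer ReLU networks, the width factor in the private margin bound of [BMS22a] is the cost of keeping the architecture fixed. Under pure DP, $s$ spare neurons divide that cost by $s+1$, and this is optimal for $s\le N/\log^2N$.

Three questions remain open. We do not know whether the square-root bound for approximate DP is attained. We have not determined the trade-off for $\sqrt N\le G<N^5$. Our lower bounds also do not cover output networks with several hidden layers.

## Appendix A. Useful Lemmas

The total variation distance between $\mathcal N(a,I)$ and $\mathcal N(a',I)$ is at most $\|a-a'\|_2/2$. For real $a$ and $e$,

$$0\le\sigma(a+e)-\sigma(a)-e\,\mathbf 1_{a>0}\le|e|\,\mathbf 1_{|a|\le|e|}.\tag{5}$$

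**Lemma A.1** ([Ver18, Sections 2.6 and 7.3]). *There is an absolute constant $c_0>0$ such that:*

*(i) Let $X_j$ be independent, with $|X_j-b_j|\le|\xi_j|$ for constants $b_j$ and centered Gaussians $\xi_j$ of variance at most $v_j$. Then $\mathbb P\big[|\sum_j(X_j-\mathbb EX_j)|\ge t\big]\le2\exp(-c_0t^2/\sum_jv_j)$.*

*(ii) A $k\times n$ standard Gaussian matrix with $k\ge n$ has operator norm at most $3\sqrt k$ with probability at least $1-2e^{-c_0k}$.*

The next two lemmas are standard, and we include their short proofs.

**Lemma A.2.** *Let $\mathcal M$ be $(\varepsilon,\delta)$-DP with values in $[-1,1]^n$, where $\varepsilon\le1$. Let $g\sim\mathcal N(0,I_n)$. Let $S,S'$ be random samples that differ in at most one example, with $S'$ independent of $g$. Then $\mathbb E\langle\mathcal M(S),g\rangle\le\varepsilon\sqrt n+2\delta n$.*

*Proof.* Let $X=\langle\mathcal M(S),g\rangle$ and $X'=\langle\mathcal M(S'),g\rangle$. Both are at most $\|g\|_1$ in absolute value. Condition on $(S,S',g)$, integrate the privacy inequality over level sets, and take expectations. For the positive and negative parts, this gives

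$$\mathbb EX_+\le e^\varepsilon\,\mathbb EX'_++\delta n,\qquad\mathbb EX_-\ge e^{-\varepsilon}\,\mathbb EX'_--\delta n .$$

By independence, $\mathbb EX'_+=\mathbb EX'_-\le\sqrt{n/(2\pi)}$. Finally, $e^\varepsilon-e^{-\varepsilon}\le\sqrt{2\pi}\,\varepsilon$. ∎

**Lemma A.3.** *Let $\Pi$ be a distribution on networks. Suppose that for each $h\in\mathcal H$ there is a distribution $\Pi_h$ such that $\mathrm{KL}(\Pi_h\|\Pi)\le K$ and*

$$\mathbb P_{\tilde h\sim\Pi_h}\big[|\tilde h(x)-h(x)|>\rho\big]\le\zeta\qquad\text{for all }x\in\mathbb B^d(r).$$

*Then step 4 of Algorithm 1 is $\varepsilon$-DP and satisfies (4), with the infimum taken over $\mathcal H$.*

*Proof.* Privacy is that of the exponential mechanism. The output law minimizes $\mathbb E_{P}\widehat R_S+\frac2{\varepsilon m}\mathrm{KL}(P\|\Pi)$ over distributions $P$. Taking $P=\Pi_h$ and averaging over $S$ gives

$$\mathbb E\,\widehat R_S(h^{\rm priv})\le R^\rho_{\mathcal D}(h)+\zeta+\frac{2K}{\varepsilon m}.$$

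Exchanging a training example with a fresh one and applying privacy gives $\mathbb E\,R_{\mathcal D}(h^{\rm priv})\le e^\varepsilon\,\mathbb E\,\widehat R_S(h^{\rm priv})$. ∎

## Appendix B. Proofs of the Lower Bounds

Throughout, $N$ is sufficiently large, and asymptotic notation is uniform over the parameters allowed in Theorem 3.1. The assumption on $s$ gives

$$q=o(n),\qquad\tau^2n=\Omega(\log^2n),\qquad\gamma^2/n=\Omega(\log^2n).\tag{6}$$

In particular, $1\le\gamma\le\mu\le D$. Since $\sqrt n\,D\le\tau n^{4.7}$ and $G\ge N^5$, we also have

$$k\ge nD^2,\qquad k=\Theta\big(G^2/(s+1)\big),\qquad1+n+k\le G^2\le d.\tag{7}$$

### B.1 The hard distributions

Call $(t,u,y)$ *bounded* if $\|u\|_\infty\le D$. In that case $|t|\le2nD$, so $x(i,t,u)\in\mathbb B^d(r)$. Call the triple *valid for $\theta$* if it is bounded and $yf_\theta(t,u)>\gamma/2$. Let $\mathrm{bad}(\theta)$ be the $\mathcal P_\theta$-probability of an invalid triple.

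The *dummy example* has input $(-r/2,0,\dots,0)$ and label $+1$. For $\Theta\in\mathbb R^{k\times n}$ with rows $\theta_1,\dots,\theta_k$ and for $\omega\in(0,1]$, define $\mathcal D_{\Theta,\omega}$ as follows. With probability $1-\omega$, output the dummy. Otherwise, draw $i$ uniformly from $[k]$ and $(t,u,y)\sim\mathcal P_{\theta_i}$. Output $(x(i,t,u),y)$ if the triple is valid for $\theta_i$, and the dummy if it is not.

**Lemma B.1.** *For $\theta\sim\mathcal N(0,I_n)$, we have $\mathbb E\,\mathrm{bad}(\theta)\le n^{-2}$. If $\|\Theta\|_{\rm op}\le3\sqrt k$, then $\mathcal D_{\Theta,\omega}$ is separable.*

*Proof.* Write $f_\theta(t,u)=y\gamma+\sum_jY_j$, where

$$Y_j=\sigma\big(g_j+(1+z\tau)\theta_j\big)-M_z\quad(j\in A),\qquad Y_j=\sigma(u_j+\theta_j)-\sigma(u_j)\quad(j\notin A).$$

Given the types and $z$, these variables are independent and satisfy the hypothesis of Lemma A.1(i) with $v_j=5$. For $j\in A$, the mean is zero. For $j\notin A$, the variable $u_j$ is independent of $\theta_j$ and has density at most $1/(2\mu)$, so (5) gives $0\le\mathbb EY_j\le1/\mu$.

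By (6), $n/\mu\le\gamma/4$. Hence $|\sum_jY_j|\ge\gamma/2$ has probability $e^{-\Omega(\log^2n)}$. An unbounded triple has probability at most $2ne^{-D^2/4}$. This proves the first claim.

For the second claim, take $n$ neurons with weight vectors $\frac2r(0,D\sqrt n\,e_j,\Theta e_j)$ and output weight one. Add two neurons computing $\sigma(-t)-\sigma(t)$, each with a weight vector of norm $4nD/r$. This network has width $N$. It equals $f_{\theta_i}(t,u)$ at $x(i,t,u)$ and equals $2nD$ at the dummy input. By (7), its sum $\sum_j|a_j|\|w_j\|_2$ is at most

$$\frac{2n\sqrt{10k}+8nD}{r}\le\frac{8n\sqrt k}{r}.$$

Multiply the network by $2\rho/\gamma$. Its margin on $\mathcal D_{\Theta,\omega}$ then exceeds $\rho$, and the sum is at most $256\rho\sqrt k/(\tau pr)\le\Lambda^2$. ∎

### B.2 Structure of an accurate network

Fix $h\in\mathcal F_{N+s}$. In context $i$, each neuron has the form

$$a\,\sigma(w_0t+\langle w,u\rangle+b_i).$$

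Only the biases and the constant in the affine part depend on $i$. Absorb neurons with $a=0$ or $(w_0,w)=0$ into that constant. Rescale the others so that $\max(|w_0|,\|w\|_\infty)=1$. At most $n+q$ neurons remain.

Let $\kappa=n^{-1.1}/\gamma$. We classify the neurons as follows.

- A neuron is *tilted* if $|w_0|>\kappa/2$.
- The *support* of a non-tilted neuron is $I=\{j\in[n]:|w_j|>\kappa\}$.
- A neuron is *aligned with $j$* if it is non-tilted and its support is $\{j\}$. Then $|w_j|=1$.
- A neuron aligned with no coordinate is *unaligned*.

None of these notions depends on the context.

A *base point* is a draw of the types and of $u$ with $z=0$. Its law does not depend on $\theta$. Since $z$ and $y$ are uniform, for either value of $z$ we have

$$\mathbb P\big[h_i(T_z-\gamma,u)>0>h_i(T_z+\gamma,u)\ \big|\ z\big]\ge1-4\,\mathrm{err}_i(h,\theta).\tag{8}$$

**Lemma B.2.** *Suppose $\mathrm{err}_i(h,\theta)\le p/100$. Let $\mathcal R$ be a set of at least $q$ coordinates, each with at most one aligned neuron. Suppose that at most $2|\mathcal R|$ neurons are unaligned. Then the following holds with probability at least $1-10p$ over the base point. Some $j\in\mathcal R$ has an aligned neuron, with output weight $a$, and $t\mapsto h_i(t,u)$ decreases at rate at least $|a|/2$ on $[T_0-2\mu,T_0+2\mu]$.*

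*Proof.* Let $R=|\mathcal R|$. Choose $j$ uniformly among the medium coordinates of $\mathcal R$. There is none with probability at most $e^{-pq}\le p$.

Let $F(t,v)$ be the value of $h_i(t,u)$ with $u_j$ replaced by $v$. We study $F$ on the rectangle

$$\mathcal B=[T_0-2\mu,T_0+2\mu]\times[-\mu,\mu].$$

**Step 1: except with probability $8p+o(1)$, every neuron not aligned with $j$ is affine on $\mathcal B$.**

Fix a neuron and let $Z$ be its pre-activation at $(T_0,u)$. On $\mathcal B$, the pre-activation differs from $Z$ by at most $2\mu(|w_0|+|w_j|)$. The neuron is affine on $\mathcal B$ whenever $|Z|$ exceeds this quantity.

Condition on the types, on $j$, and on the signs of the non-fine coordinates. The coordinates of $u$ remain independent. Each has density at most $1$, and the coarse ones have density $1/D$. Moreover, $Z$ is now affine in $u$, and the coefficient of $u_l$ is

$$\tilde w_l=w_l+w_0\,\mathbf 1\{l\notin A,\ u_l>0\}.$$

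There are two favorable cases.

- *Some coarse $l$ has $|\tilde w_l|\ge\kappa/4$.* Then $\mathbb P[|Z|\le4\mu]\le32\mu/(\kappa D)=O(n^{-1.1})$.
- *The neuron is non-tilted and $j$ is outside its support.* Then the pre-activation varies by at most $3\mu\kappa$, and some $l$ has $|\tilde w_l|\ge1/2$. So $\mathbb P[|Z|\le3\mu\kappa]\le12\mu\kappa=O(n^{-1.1})$.

Summed over the at most $2n$ neurons, these probabilities are $o(1)$. It remains to bound the probability that neither case applies.

For a tilted neuron, one of $|w_l|$ and $|w_l+w_0|$ is at least $\kappa/4$ for every $l$. Each $l$ therefore gives the first case independently with probability at least $1/3$. The first case fails with probability at most $(2/3)^n$.

Now consider a non-tilted neuron with support $I$. If $I$ contains a coarse coordinate, the first case applies. So if the neuron is not aligned with $j$ and neither case applies, then $|I|\ge2$, $j\in I$, and $I$ has no coarse coordinate.

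Fix $l\in I\cap\mathcal R$. The set $I\setminus\{l\}$ has no coarse coordinate with probability $(2p)^{|I|-1}$. Given this event, the types are still independent, $l$ is medium with probability $p$, and every other coordinate is medium with probability at least $p$. The conditional probability that $j=l$ is thus at most

$$p\cdot\mathbb E\frac1{1+\mathrm{Bin}(R-1,p)}\le\frac1R.$$

This neuron therefore contributes at most $|I|(2p)^{|I|-1}/R\le4p/R$. Only unaligned neurons have $|I|\ge2$, and there are at most $2R$ of them. This proves Step 1.

**Step 2: most values of $v$ are classified correctly.**

Let $T^\circ=T_0-\sigma(u_j)$, which does not depend on $u_j$. Call $v\in[-\mu,\mu]$ *correct* if

$$F(T^\circ+\sigma(v)-\gamma,\ v)>0>F(T^\circ+\sigma(v)+\gamma,\ v).$$

Both points lie in $\mathcal B$. Given the types, $j$ and the other coordinates, $u_j$ is uniform on $[-\mu,\mu]$. By (8) and Markov's inequality, the incorrect values have measure at most $\mu/10$, except with probability $20\cdot4p/100=0.8p$.

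**Step 3: the kink and its weight.**

Assume that $j$ exists and that the conclusions of Steps 1 and 2 hold. This has probability at least $1-10p$. On $\mathcal B$, the function $F$ is then affine plus at most one term $a\,\sigma(\pm v+w_0t+b)$ with $|w_0|\le\kappa/2$.

The values of $v$ at which this term has its kink for some $t\in[T_0-2\mu,T_0+2\mu]$ form an interval $W$ of length at most $2\mu\kappa<\mu/10$. Take $W$ empty if the term is absent. We can choose correct values outside $W$ with

$$v_1\in[-\mu,-0.8\mu],\quad v_2\in[-0.6\mu,-0.4\mu],\quad v_3\in[0.4\mu,0.6\mu],\quad v_4\in[0.8\mu,\mu].$$

Suppose two consecutive chosen values are not separated by $W$. Then $F$ agrees with a single affine function on the two corresponding segments of $\mathcal B$. By correctness, that function has the form $\lambda(L(v)-t)$, with $\lambda>0$ and $L$ affine, and $|L-T^\circ-\sigma|<\gamma$ at both values. The slope of $L$ is therefore within $2\gamma/(0.2\mu)=0.1$ of the slope of the chord of $\sigma$.

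The three chords have slope $0$, a slope in $[0.4,0.6]$, and slope $1$. So no three consecutive values lie in one affine piece. It follows that the aligned neuron exists and that $W$ lies between $v_2$ and $v_3$.

Write the two affine pieces as $\lambda_\pm(L_\pm(v)-t)$, where $|L_-'|\le0.1$ and $|L_+'|\le1.1$. Their difference is $\pm a$ times the pre-activation. Comparing the coefficients of $t$ and of $v$ gives

$$|\lambda_+-\lambda_-|\le\kappa|a|,\qquad|a|\le1.1\lambda_++0.1\lambda_- .$$

Hence $\min(\lambda_+,\lambda_-)\ge(1/1.2-\kappa)|a|\ge|a|/2$. Since $F$ is continuous and consists of these two pieces, it decreases in $t$ at rate at least $|a|/2$ throughout $\mathcal B$. Taking $v=u_j$ completes the proof. ∎

### B.3 Proof of Lemma 3.2

**Counting neurons.** Let $n_0$, $n_1$ and $n_2$ count the coordinates with zero, one, and at least two aligned neurons. Let $U$ count the unaligned neurons. From $n_1+2n_2+U\le n+q$, we get

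$$n_2+U\le n_0+q.$$

Suppose $n_0\ge q$. Then $U\le2n_0$. If (2) held for some $i$ and $\theta$, Lemma B.2 applied to the coordinates with no aligned neuron would give a contradiction. In this case we may set $Q=0$ and $\beta_i=0$.

Assume from now on that $n_0<q$. Then $U\le2q$ and $n_1\ge n-3q\ge q$. Among the coordinates with exactly one aligned neuron, let $\mathcal R$ contain the $q$ whose neurons have the largest $|a|$, breaking ties by index. Let $a^*>0$ be the smallest of these $q$ values.

Call the other $n_1-q$ such coordinates, and their neurons, *regular*. The regular neuron of coordinate $j$ has output weight $a_j$ with $|a_j|\le a^*$. Let $\epsilon_j\in\{\pm1\}$ be its coefficient of $u_j$. At most $5q$ neurons are not regular.

**Definition of $Q$ and $\beta_i$.** Take the vectors of $u$-coefficients of the non-regular neurons and of the affine part. Set their entries outside $A$ to zero, and let $P_A$ be the orthogonal projection onto their span. Define $Q=\mathbb E_AP_A$. Its trace is at most $5q+1\le6q$.

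For a base point, let $Z_j$ be the pre-activation of regular neuron $j$ at $(T_1-\gamma,u)$ in context $i$. Define a random vector $V\in[-1,1]^n$ by

$$V_j=\frac{a_j\epsilon_j}{a^*}\,\mathbf 1_{Z_j>0}\quad\text{for regular }j\in A,\qquad V_j=0\quad\text{otherwise}.$$

Set $\beta_i=\mathbb EV$. Neither $Q$ nor $\beta_i$ depends on $\theta$.

**A shift that only regular neurons can see.** Fix $i$ and $\theta$ satisfying (2). Let $\theta_A$ be $\theta$ with its entries outside $A$ set to zero, and put

$$\vartheta=\theta_A-P_A\theta,\qquad u^+=u+\tau\vartheta,\qquad\Delta=h_i(T_1-\gamma,u^+)-h_i(T_1-\gamma,u).$$

The affine part and all non-regular neurons cancel exactly in $\Delta$, whatever the size of their weights. The value of $T_1$ is the same for $u$ and $u^+$, since they differ only on $A$.

The joint law of the types and $u^+$ differs from that of the types and $u$ under $z=1$ by at most

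$$\frac\tau2\,\mathbb E\|P_A\theta\|_2\le\frac\tau2\sqrt{\theta^\top Q\theta}\le\frac p2$$

in total variation. Let $\mathcal G$ be the event that all of the following hold:

1. $h_i(T_0+\gamma,u)<0$ and $h_i(T_1-\gamma,u^+)>0$.
2. The function $h_i(\cdot,u)$ decreases at rate at least $a^*/2$ on $[T_0-2\mu,T_0+2\mu]$.
3. $0.9pn\le|A|\le1.1pn$.

By (8), Lemma B.2 and Chebyshev's inequality,

$$\mathbb P[\mathcal G^c]\le0.08p+p/2+10p+o(1)\le11p.$$

Differentiating the formula for $M_z$ gives $M_1-M_0\in[\tau/\sqrt{4\pi},\ \tau/\sqrt{2\pi}]$. So $T_1-T_0\in[4\gamma,8\gamma]$ on $\mathcal G$. Items 1 and 2 then give $h_i(T_1-\gamma,u)<-a^*\gamma$. Therefore

$$\frac{\Delta}{a^*\tau}>\frac\gamma\tau=\frac{pn}{16}\qquad\text{on }\mathcal G.\tag{9}$$

**Linearization.** Passing from $u$ to $u^+$ changes the pre-activation of regular neuron $j$ by $\tau\epsilon_j(\theta_A)_j$, up to an error of at most $\tau\big(\kappa\|\vartheta\|_1+|(P_A\theta)_j|\big)$. By the Lipschitz property of $\sigma$ and (5),

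$$\left|\frac\Delta{a^*\tau}-\langle V,\theta\rangle\right|\le E:=\kappa n\|\vartheta\|_1+\|P_A\theta\|_1+\sum_{\text{regular }j\in A}|\theta_j|\,\mathbf 1\{|Z_j|\le\tau|\theta_j|\}.$$

For fine $j$, the value $T_1$ does not depend on $u_j$. Given the types and the other coordinates, $Z_j$ is thus Gaussian with variance one, and its density is at most $1/2$. Using (2) and (6),

$$\mathbb E\,E\le\sqrt2\,\kappa n^2+\sqrt n\,p/\tau+\tau\|\theta\|_2^2\le2\tau n+o(n)\le0.001pn .$$

On $\mathcal G^c$, we use $\langle V,\theta\rangle\ge-\|\theta_A\|_1$. This quantity satisfies

$$\mathbb E\|\theta_A\|_1^2\le p^2\|\theta\|_1^2+p\|\theta\|_2^2\le4p^2n^2.$$

Combining these bounds with (9) and the Cauchy–Schwarz inequality,

$$\langle\beta_i,\theta\rangle\ge(1-11p)\frac{pn}{16}-0.001pn-2pn\sqrt{11p}\ \ge\ \frac{pn}{20}.\qquad∎$$

### B.4 Proof of Theorem 3.1

Fix $\omega\in(0,1]$ and suppose that $\mathcal A$ has expected error at most $p^5\omega$ on every separable distribution. We derive a lower bound on $\varepsilon\omega m$.

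Draw $\Theta$ with independent standard Gaussian entries. Then draw $S\sim\mathcal D_{\Theta,\omega}^m$, let $h=\mathcal A(S)$, and put

$$X=\sum_{i=1}^k\langle\beta_i(h),\theta_i\rangle .$$

**Accuracy forces correlation.** Let $\mathcal E$ be the event $\|\Theta\|_{\rm op}\le3\sqrt k$. It has probability $1-o(1)$ by Lemma A.1(ii). Let $i$ be uniform on $[k]$. We check the three conditions in (2).

First,

$$R_{\mathcal D_{\Theta,\omega}}(h)\ge\frac\omega k\sum_{i=1}^k\big(\mathrm{err}_i(h,\theta_i)-\mathrm{bad}(\theta_i)\big).$$

By Lemma B.1, $\mathbb E[\mathbf 1_{\mathcal E}\,\mathrm{err}_i(h,\theta_i)]\le p^5+n^{-2}$. So the first condition fails with probability at most $100p^4+o(1)$.

Second, on $\mathcal E$, every possible output $h$ satisfies

$$\frac1k\sum_{i=1}^k\theta_i^\top Q(h)\theta_i=\frac1k\operatorname{tr}\big(Q(h)\,\Theta^\top\Theta\big)\le54q.$$

Since $\tau^2q=p^6$, the second condition fails with probability at most $54p^4+o(1)$.

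The third condition fails with probability $o(1)$. In total, (2) fails with probability at most $p^3$. When it fails, we use $\langle\beta_i,\theta_i\rangle\ge-\|\theta_i\|_1$ and $\mathbb E\|\theta_i\|_1^2\le n^2$. Lemma 3.2 and the Cauchy–Schwarz inequality give

$$\mathbb EX\ge k\left((1-p^3)\frac{pn}{20}-np^{3/2}\right)\ge\frac{pnk}{25}.\tag{10}$$

**Pure DP.** Let $S_0$ consist of $m$ dummies. In expectation, $S$ differs from $S_0$ in at most $\omega m$ positions. By group privacy and convexity, the KL divergence of the law of $(\Theta,\mathcal A(S))$ from that of $(\Theta,\mathcal A(S_0))$ is at most $\varepsilon\omega m$.

Under the latter law and given the network, $X$ is a centered Gaussian of variance at most $nk$. The Donsker–Varadhan inequality gives $\lambda\,\mathbb EX\le\varepsilon\omega m+\lambda^2nk/2$ for all $\lambda>0$. Taking $\lambda=p/25$ and using (10),

$$\varepsilon\omega m\ \ge\ K_{\rm a}:=\frac{p^2nk}{1250}=\Theta\left(\frac{NG^2}{s+1}\right).\tag{11}$$

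**Approximate DP.** Fix a context $i$. Generate $S^{(i)}$ with the same randomness as $S$, except that a draw in context $i$ is replaced by the dummy only when it is unbounded. Given $\Theta$, the two samples differ in at most $(\omega m/k)\,\mathrm{bad}(\theta_i)$ positions in expectation.

Changing one position moves the output law by at most $\varepsilon+\delta\le2\varepsilon$ in total variation. Replacing $S$ by $S^{(i)}$ therefore changes $\mathbb E\langle\beta_i,\theta_i\rangle$ by at most

$$\frac{4\varepsilon\omega m}k\,\mathbb E\big[\|\theta_i\|_1\,\mathrm{bad}(\theta_i)\big]\le\frac{4\varepsilon\omega m}k,$$

by the Cauchy–Schwarz inequality and Lemma B.1.

Let $\mathcal L$ be the set of positions whose draw has context $i$ and $z=1$, and let $g^{(l)}$ be the Gaussian vector used in position $l$. Condition on all randomness except $\theta_i$, the vectors $(g^{(l)})_{l\in\mathcal L}$, and the coins of $\mathcal A$. Then $S^{(i)}$ is a function of the vectors $\xi_l=g^{(l)}+\tau\theta_i$ for $l\in\mathcal L$.

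The centered vector $\theta_i-\tau\sum_{l\in\mathcal L}g^{(l)}$ is jointly Gaussian with the $\xi_l$ and uncorrelated with each of them. It is therefore independent of them. Writing $\beta=\beta_i(\mathcal A(S^{(i)}))$, we obtain

$$\mathbb E\langle\beta,\theta_i\rangle=\tau\sum_{l\in\mathcal L}\mathbb E\langle\beta,g^{(l)}\rangle\le3\tau\varepsilon\sqrt n\,|\mathcal L|.$$

The inequality is Lemma A.2, with $S'$ obtained by putting the dummy in position $l$, together with $\delta\le\varepsilon/\sqrt n$.

Since $\mathbb E|\mathcal L|\le\omega m/k$, summing over $i$ and using (6) gives

$$\mathbb EX\le\varepsilon\omega m\,(3\tau\sqrt n+4)\le4\tau\sqrt n\,\varepsilon\omega m .$$

With (10), this yields

$$\varepsilon\omega m\ \ge\ K_{\rm b}:=\frac{p\sqrt n\,k}{100\,\tau}=\Theta\left(\sqrt{\frac N{s+1}}\;G^2\right).\tag{12}$$

**Conclusion.** Let $K$ be $K_{\rm a}$ in case (a) and $K_{\rm b}$ in case (b). The choice $\omega=\min\{1,K/(2\varepsilon m)\}$ contradicts (11) or (12). Hence $\mathcal A$ has expected error greater than $p^5\omega$ on some separable distribution. ∎

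## Appendix C. Proofs of the Upper Bounds

### C.1 Proof of Theorem 4.1

The network (3) has $N'+2(s_0-1)=N+3(s_0-1)\le N+s$ neurons. By maximality of $J$, we have $s_0\ge(s+1)/6$. By homogeneity, we may assume $\Lambda=r=1$ and $\rho=1/G$. It suffices to verify the hypotheses of Lemma A.3.

Fix $h\in\mathcal H_{N,1}$. Split each nonzero neuron into $\lceil s_0|a_j|\|w_j\|_2\rceil$ equal copies. This gives at most $N'$ neurons, each with $|a_j|\|w_j\|_2\le1/s_0$. Round each of these products up to a multiple of $1/N'$, rescale the weight vectors, and pad with zero neurons. We obtain the exact representation

$$h(x)=\sum_{j=1}^{N'}a_j\sigma(\langle v_j,x\rangle),\qquad\|v_j\|_2\le1,\quad a_j\in\mathbb Z/N',\quad\|a\|_1\le2,\quad\|a\|_\infty\le2/s_0 .$$

Define $\Pi_h$ as the law of (3) with this $a$ and the following choices.

- Independently for each $(\ell,i)$, let $(\chi_{\ell i},v_{\ell i})=(\operatorname{sgn}a_j,v_j)$ with probability $|a_j|/2$, and $(0,0)$ with the remaining probability.
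- Draw $w_j$, $w_{\ell i}$ and $w'_{\ell i}$ as independent Gaussians with the same covariances as under $\Pi$, centered at $v_j$, $v_{\ell i}$ and $v_{\ell i}$.

**Divergence.** The vector $a$ ranges over a set of size at most $16^{N'}$, and there are fewer than $s_0$ variables $\chi_{\ell i}$. By convexity of the divergence and $\nu_\ell\le\nu_{\ell-1}$,

$$\mathrm{KL}(\Pi_h\|\Pi)\le O(N)+\frac{N'}{2\nu_0^2}+\sum_{\ell=1}^J\frac{s_\ell}{\nu_\ell^2}=O\left(N+\frac{NB}{s+1}+J^2B\right).$$

This is the claimed value of $K$.

**Accuracy.** Fix $x\in\mathbb B^d(1)$. For $g\sim\mathcal N(0,I_d)$, let

$$H_\ell=\sum_ja_j\,\mathbb E\,\sigma(\langle v_j+\nu_\ell g,x\rangle).$$

Under $\Pi_h$, the base network has mean $H_0$ and group $\ell$ has mean $H_\ell-H_{\ell-1}$. The sum telescopes to $\mathbb E\tilde h(x)=H_J$, and

$$|H_J-h(x)|\le2\nu_J\le2/\sqrt B .$$

The base neurons and the pairs in (3) are independent. Base neuron $j$ differs from its noiseless value by at most the absolute value of a centered Gaussian of variance $a_j^2\nu_0^2$. A pair in group $\ell$ is bounded by the absolute value of a centered Gaussian of variance at most $8\nu_{\ell-1}^2/s_\ell^2$. These variances sum to at most

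$$\frac4{s_0}\,\nu_0^2+\sum_{\ell=1}^J\frac{8\nu_{\ell-1}^2}{s_\ell}\le\frac{36}B .$$

By Lemma A.1(i), $\mathbb P[|\tilde h(x)-h(x)|>1/G]\le\zeta$ when the constant $C$ in $B$ is large enough. ∎

### C.2 Proof of Proposition 4.3

Let $\mathcal C\subset\mathbb B^N(\Lambda)$ be a $\Lambda/(2G)$-net of size at most $(1+4G)^N$. Under $\Pi$, draw the output weights uniformly from $\mathcal C$ and the vectors $w_j$ independently from $\mathcal N(0,\nu^2I)$.

Given a target $h$, define $\Pi_h$ by moving its output weights to the nearest point of $\mathcal C$ and adding $\mathcal N(0,\nu^2I)$ noise to each $w_j$. The vector of hidden activations has norm at most $\eta\Lambda r$, so the rounding changes $h(x)$ by at most $\rho/2$.

By Taylor's theorem, the noise shifts the mean by at most $\frac12\sqrt N\Lambda(\eta\nu r)^2$. The fluctuations satisfy Lemma A.1(i) with total variance at most $\Lambda^2(\eta\nu r)^2$. For a small absolute constant $c_1$, take

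$$(\eta\nu r)^2=c_1\min\left\{\frac\rho{\Lambda\sqrt N},\ \frac{\rho^2}{\Lambda^2\log(2/\zeta)}\right\}.$$

The total error is then at most $\rho$ with probability at least $1-\zeta$. Finally,

$$\mathrm{KL}(\Pi_h\|\Pi)\le N\log(1+4G)+\frac{\Lambda^2}{2\nu^2},$$

which has the stated order. Lemma A.3 completes the proof. ∎
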